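# A Short Proof of Distributed Output Regulation for Heterogeneous Uncertain Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kawamura, Cai and Kishida that heterogeneous uncertain linear agents achieve output regulation while learning an exosystem over a time-varying directed network. As in their theorem, the nominal agents are stabilizable, detectable and free of imaginary transmission zeros, and the exosystem has imaginary eigenvalues. The proof freezes the controller at its limit and applies the exosystem's minimal polynomial, as a differential operator, to the frozen state. The result solves a stable unforced system and has the regulated output among its entries. One scalar inequality transfers this decay to the actual system. The convergence argument uses no regulator equation, converse Lyapunov theorem or quoted consensus theorem. We make explicit three provisos on which the original proof also relies: connectivity is measured by integrated weights, the uncertainty leaves the limiting loop stable, and the gains converge fast enough, which smooth gains always do. Examples show that the statement is false if any one of them is omitted.

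## I. INTRODUCTION

In distributed output regulation, each agent of a network must track references and reject disturbances produced by an exosystem that only some agents observe. For a single uncertain plant the solution is classical: the controller carries one copy of the exosystem's modes for each regulated output [3], [4].

For networks, [5] combines a consensus-based copy of the exosystem with a local regulator. Every agent there must know the exosystem matrix. This requirement is removed in [6] by estimating the matrix too, and [7], [8] extend the estimator to directed switching networks. The regulator of [6], however, needs exact agent models.

Kawamura, Cai and Kishida [1], building on Cai [2], allow both uncertain agents and an unknown exosystem. Their agents also run consensus on the roots of the exosystem's minimal polynomial, and each builds a time-varying internal model from its current roots. Theorem 1 of [1] asserts that this controller achieves regulation.

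The two proofs known to us, in [1] and [2], follow the same route. The one in [1] imports four tools:

- Moreau's consensus theorem [9];
- a synchronization lemma [10];
- converse Lyapunov and input-to-state stability theorems;
- the algebraic internal model theorem [11], which says that the solution of the closed-loop Sylvester equation also annihilates the output.

The alternative analysis of the estimator in [8] uses a converse Lyapunov function and a generalized Barbalat lemma, on top of quoted consensus results.

In this paper we prove the theorem, for the same controller, without importing any of these. Let $p$ be the minimal polynomial of the exosystem. An internal model in companion form is just the equation $p(d/dt)\varphi=z$, and $p(d/dt)$ annihilates the exogenous signal. This operator cannot be applied to the actual loop, whose coefficients vary and need not be smooth. We therefore freeze the loop first, differentiate second, and compare the two loops last.

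The simplification has three parts. First, the internal model theorem and its matrix equations are replaced by the observation that the frozen output is a subvector of a solution of $\dot y=My$ with $M$ stable. Second, one scalar differential inequality replaces the Lyapunov and input-to-state analysis, for both the estimator and the compensator. Third, the network enters through one estimate, proved in a paragraph from the positivity of a transition matrix. Stability of the perturbed loop is needed only in the limit, whereas [1] asks for it at all times.

The individual devices are not new. Differentiating a loop by the annihilating polynomial is the error-space idea of servomechanism design [13]; see also [3], [14]. The scalar inequality is of Gronwall–Bellman type [17]. Enlarging a set of influenced nodes window by window is the idea of [9]. Factoring out the exosystem's flow comes from [10], and playing exponential convergence against polynomial growth appears in [8]. Our contribution is the shorter argument assembled from them.

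One qualification is needed. Read literally, Theorem 1 of [1] is false, because three provisos used in its proof are absent from its statement. We state them and prove the theorem with them. Remarks 1 and 3 compare them with what [1] uses.

Sections II and III set out the problem and the controller. Section IV proves the theorem, with two short lemmas proved in the Appendix. Section V shows that the provisos cannot be dropped, and Section VI concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm, $\otimes$ for the Kronecker product, and $^*$ for the conjugate transpose. A matrix is *stable* if its spectrum lies in the open left half plane. States may be complex. Solutions of differential equations are locally absolutely continuous.

### A. Agents and Exosystem

Agent $i\in\{1,\dots,N\}$ and the exosystem obey

$$\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0, \tag{1}$$

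$$\dot w_0=S_0w_0. \tag{2}$$

The vectors $x_i,u_i,z_i,w_0$ have dimensions $n_i,m_i,q_i,r$, and all matrices are real and constant. Each matrix in (1) is a nominal value plus an uncertainty: $A_i=A_{i0}+\Delta A_i$, and likewise for $B_i,C_i,D_i,P_i,Q_i$. Our assumptions are numbered as in [1].

**Assumption 1.** The agents have no prior knowledge of $S_0$ or $w_0$.

Their initial estimates must therefore be treated as arbitrary.

### B. Communication Digraphs

Node $0$ stands for the exosystem. The weights $a_{ij}(t)\ge0$, $0\le i,j\le N$, are bounded and piecewise continuous, with $a_{ii}=a_{0j}=0$. The edge $(j,i)$ is present when $a_{ij}(t)>0$. The Laplacian $\mathcal L(t)$ has diagonal entries $\sum_j a_{ij}(t)$ and off-diagonal entries $-a_{ij}(t)$. Deleting its row and column $0$ gives $\mathcal L^-(t)$.

**Definition 1.** The network *uniformly contains a spanning tree rooted at $0$* if there are $T,\delta>0$ such that, for every $t\ge0$, all nodes can be reached from $0$ along edges $(j,i)$ with

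$$\int_t^{t+T}a_{ij}(\tau)\,d\tau\ge\delta. \tag{3}$$

This is the hypothesis of [9, Theorem 1], which [1] invokes. The definition printed in [1] asks that present edges have weight at least $\epsilon>0$ and that the union digraph over each window contain a spanning tree. It implies Definition 1 whenever edges, once present, persist for a dwell time $\tau_0>0$: lengthen the window by $2\tau_0$ and take $\delta=\epsilon\tau_0$.

### C. Problem Statement

**Problem 1.** Find controllers, each using only its own agent's data and what that agent receives along present edges, such that $z_i(t)\to0$ for every $i$ and all initial states.

## III. STRUCTURE OF DISTRIBUTED CONTROLLER

The remaining assumptions involve the matrix

$$R_i(s):=\begin{bmatrix}A_{i0}-sI&B_{i0}\\ C_{i0}&D_{i0}\end{bmatrix}.$$

**Assumption 2.** The network uniformly contains a spanning tree rooted at $0$, in the sense of Definition 1.

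**Assumption 3.** Every pair $(A_{i0},B_{i0})$ is stabilizable.

**Assumption 4.** Every pair $(C_{i0},A_{i0})$ is detectable.

**Assumption 5.** Every $R_i(s)$ has full row rank at the eigenvalues of $S_0$.

**Assumption 6.** The eigenvalues of $S_0$ lie on the imaginary axis.

**Assumption 7.** Every $R_i(s)$ has full row rank on the whole imaginary axis.

Let $\nu+1$ be the size of the largest Jordan block of $S_0$. By Assumption 6,

$$|\mathrm e^{S_0t}|=O(t^\nu),\qquad |w_0(t)|=O(t^\nu)\qquad(t\to\infty). \tag{4}$$

We now recall the controller of [1].

### A. Distributed exosystem generator

Agent $i$ estimates $S_0$ and $w_0$ by

$$\dot S_i=\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad \dot w_i=S_iw_i+\sum_{j=0}^Na_{ij}(t)(w_j-w_i). \tag{5}$$

The signal available for feedback is $e_i:=C_ix_i+D_iu_i+Q_iw_i$.

### B. Distributed dynamic compensator

Let $p$ be the minimal polynomial of $S_0$ and $k$ its degree. Let $\lambda_0\in\mathrm j\mathbb R^k$ list its roots with multiplicity. Agent $i$ estimates $\lambda_0$ by

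$$\dot\lambda_i=\sum_{j=0}^Na_{ij}(t)(\lambda_j-\lambda_i),\qquad\lambda_i(0)\in\mathrm j\mathbb R^k, \tag{6}$$

so that $\lambda_i(t)$ stays in $\mathrm j\mathbb R^k$.

For $\lambda\in\mathrm j\mathbb R^k$, let $s^k+c_1(\lambda)s^{k-1}+\dots+c_k(\lambda)$ be the polynomial whose roots are the entries of $\lambda$. Its companion matrix $G'(\lambda)$ has ones on the superdiagonal, last row $[-c_k(\lambda)\ \cdots\ -c_1(\lambda)]$, and zeros elsewhere. With $H':=[0\ \cdots\ 0\ 1]^\top$, the $q_i$-copy internal model is the controllable pair

$$G_i(\lambda):=I_{q_i}\otimes G'(\lambda),\qquad H_i:=I_{q_i}\otimes H'.$$

Given gains $L_i$ and $K_i(\cdot)$, the compensator has state $\xi_i=(\hat x_i,\zeta_i)$ and equations

$$\begin{aligned}
\dot{\hat x}_i&=A_{i0}\hat x_i+B_{i0}u_i+L_i(e_i-C_{i0}\hat x_i-D_{i0}u_i),\\
\dot\zeta_i&=G_i(\lambda_i)\zeta_i+H_ie_i,\\
u_i&=K_i(\lambda_i)\xi_i.
\end{aligned}\tag{7}$$

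These are equations (9) and (16) of [1] written out. For $\eta_i:=(x_i,\hat x_i,\zeta_i)$, the closed loop takes the form

$$\dot\eta_i=M_i(\lambda_i)\eta_i+U_iw_0+V_iw_i,\qquad z_i=Z_i(\lambda_i)\eta_i+Q_iw_0. \tag{8}$$

Here $U_i$ and $V_i$ are constant, while $M_i(\lambda)$ and $Z_i(\lambda)$ are affine functions of the pair $(G_i(\lambda),K_i(\lambda))$. The matrix $M_i$ does not involve $P_i$ or $Q_i$.

The gains are designed for the nominal pair

$$\mathcal A_i(\lambda):=\begin{bmatrix}A_{i0}&0\\H_iC_{i0}&G_i(\lambda)\end{bmatrix},\qquad\mathcal B_i:=\begin{bmatrix}B_{i0}\\H_iD_{i0}\end{bmatrix}.$$

**Definition 2.** The gains are *stabilizing at $\lambda$* if $A_{i0}-L_iC_{i0}$ and $\mathcal A_i(\lambda)+\mathcal B_iK_i(\lambda)$ are stable. They are *admissible* if they are stabilizing at $\lambda_0$ and, along every solution of (6), the function $K_i(\lambda_i(t))$ is measurable, is locally bounded, and satisfies

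$$K_i(\lambda_i(t))-K_i(\lambda_0)=o(t^{-\nu}). \tag{9}$$

The next lemma shows that the design can be carried out without knowing $\lambda_0$. It is standard (cf. [12, Lemma 1.26] and [16]) and plays no part in the convergence argument.

**Lemma 1.** Let Assumptions 3, 4, 6 and 7 hold.

(a) There are a matrix $L_i$ and a smooth map $K_i(\cdot)$, built from the nominal matrices and $k$, that are stabilizing at every $\lambda\in\mathrm j\mathbb R^k$.

(b) For any gains stabilizing at $\lambda_0$, the matrix $M_i(\lambda_0)$ is stable for all sufficiently small $\Delta A_i,\Delta B_i,\Delta C_i,\Delta D_i$.

*Proof.* (a) Assumption 4 provides $L_i$. Suppose that $\operatorname{Re}s\ge0$ and that a row vector $[v_1\ v_2]$ annihilates $[\mathcal A_i(\lambda)-sI\ \ \mathcal B_i]$. This means

$$v_2(G_i(\lambda)-sI)=0,\qquad [v_1\ \ v_2H_i]\,R_i(s)=0.$$

If $v_2\ne0$, then $s$ is an eigenvalue of $G_i(\lambda)$ and hence imaginary. Assumption 7 then gives $v_2H_i=0$, contradicting controllability. So $v_2=0$, and Assumption 3 gives $v_1=0$. By the PBH test, $(\mathcal A_i(\lambda),\mathcal B_i)$ is stabilizable.

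For a stabilizable pair $(\mathcal A,\mathcal B)$, the equation $\mathcal A^*\Pi+\Pi\mathcal A-\Pi\mathcal B\mathcal B^*\Pi+I=0$ has exactly one Hermitian solution with $\mathcal A-\mathcal B\mathcal B^*\Pi$ stable [15]. The derivative of the left side in $\Pi$ is the Lyapunov operator of that stable matrix, which is invertible. By the implicit function theorem, $K_i(\lambda):=-\mathcal B_i^*\Pi(\lambda)$ is smooth.

(b) With zero uncertainty, $M_i(\lambda_0)$ is block triangular in the coordinates $((x_i,\zeta_i),\ \hat x_i-x_i)$. Its diagonal blocks are $\mathcal A_i(\lambda_0)+\mathcal B_iK_i(\lambda_0)$ and $A_{i0}-L_iC_{i0}$. It is therefore stable, and stability is an open condition. ∎

If the entries of each $\lambda_i(0)$ are paired by conjugation in the same pattern as those of $\lambda_0$, then (6) preserves the pairing and the controller just constructed is real. The proof below does not need this.

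## IV. MAIN RESULT

Here is Theorem 1 of [1], with its provisos stated.

**Theorem 1.** *Let Assumptions 1–7 hold for (1), (2). Then admissible gains exist. For any admissible gains, and any uncertainty for which the matrices $M_i(\lambda_0)$ are stable, the controller (5)–(7) solves Problem 1:*

$$\lim_{t\to\infty}z_i(t)=0\qquad(i=1,\dots,N)$$

*for all initial states of the agents, the controllers and the exosystem. The permitted uncertainties include all sufficiently small $\Delta A_i,\Delta B_i,\Delta C_i,\Delta D_i$, together with arbitrary $\Delta P_i,\Delta Q_i$. If $K_i$ is Hölder continuous at $\lambda_0$, then $z_i$ decays exponentially.*

**Remark 1.** The three provisos correspond to [1] as follows.

1. Condition (3) is the hypothesis of the consensus theorem applied there.
2. Stability of the perturbed loop is required in [1, Remark 9] at all times, and it is used there at $\lambda_0$. We need it only at $\lambda_0$.
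3. When $\nu=0$, condition (9) is exactly the convergence $K_i(\lambda_i)\to K_i(\lambda_0)$ asserted in [1, Section III-B]. When $\nu\ge1$, the proof in [1] multiplies the gain error by a possibly unbounded signal and so tacitly needs a rate. Since $\lambda_i\to\lambda_0$ exponentially, (9) holds for every gain that is Hölder continuous at $\lambda_0$. This includes rational gains without a pole there, such as the pole-placement gains of [2].

The proof rests on two elementary estimates, both proved in the Appendix. We call a transition matrix $\Phi$ *exponentially stable* if there are $c,\alpha>0$ with $|\Phi(t,s)|\le c\,\mathrm e^{-\alpha(t-s)}$ for all $t\ge s\ge0$.

**Lemma 2.** Let $\dot x=A(t)x+g(t)$, where $A(t)$ has an exponentially stable transition matrix. Suppose that

$$|g(t)|\le\varepsilon(t)\,(1+|x(t)|),$$

where $\varepsilon$ is measurable, is locally bounded and tends to $0$. Then $x(t)\to0$. The decay is exponential if that of $\varepsilon$ is.

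**Lemma 3.** Under Assumption 2, the transition matrix $\Psi$ of $\dot v=-\mathcal L^-(t)v$ is exponentially stable.

*Proof of Theorem 1.* Solved in the order $(S_i,\lambda_i)$, $w_i$, $\eta_i$, the equations are linear with locally bounded coefficients. Hence solutions exist for all $t\ge0$.

*Step 1: the estimates converge.* Fix an entry of $S_i-S_0$ or of $\lambda_i-\lambda_0$ and list it over $i=1,\dots,N$. The resulting vector solves $\dot v=-\mathcal L^-(t)v$, so it decays exponentially by Lemma 3. In particular the smooth gains of Lemma 1(a) are admissible. The claim about permitted uncertainties is Lemma 1(b).

The errors $\tilde w_i:=w_i-w_0$, with $\tilde w_0=0$, satisfy

$$\dot{\tilde w}_i=S_0\tilde w_i+\sum_{j=0}^Na_{ij}(t)(\tilde w_j-\tilde w_i)+(S_i-S_0)(\tilde w_i+w_0).$$

Without the last term, the stacked system has transition matrix $\Psi(t,s)\otimes\mathrm e^{S_0(t-s)}$, which is exponentially stable by Lemma 3 and (4). Apply Lemma 2 with $\varepsilon=\max_i|S_i-S_0|\,(1+|w_0|)$, which decays exponentially by (4). It follows that $\tilde w_i\to0$ exponentially.

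*Step 2: the frozen loop regulates.* Fix an agent, drop its index, and put $M_0:=M(\lambda_0)$. Replace the agent's estimates in (8) by the true values $\lambda_0$ and $w_0$:

$$\dot{\bar\eta}=M_0\bar\eta+(U+V)w_0,\qquad\bar\eta(0)=0,\qquad\bar z:=Z(\lambda_0)\bar\eta+Qw_0. \tag{10}$$

The solution $\bar\eta$ is smooth. It is $O(t^\nu)$ by (4), because $M_0$ is stable.

Apply $p(d/dt)$ to the differential equation in (10). Since $p(d/dt)w_0=p(S_0)w_0=0$, we find that

$$y:=p(d/dt)\,\bar\eta\quad\text{satisfies}\quad\dot y=M_0y.$$

Thus $y$ decays exponentially.

In the frozen loop the feedback signal equals $\bar z$, so by (7) the last block of (10) is $\dot{\bar\zeta}=G(\lambda_0)\bar\zeta+H\bar z$. Let $\varphi$ be the first coordinate of the $\ell$th copy in $\bar\zeta$. By the companion form, the coordinates of that copy are $\varphi,\dot\varphi,\dots,\varphi^{(k-1)}$, and its last row reads

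$$p(d/dt)\,\varphi=\bar z_\ell.$$

So **every entry of $\bar z$ is an entry of $y$**, and $\bar z\to0$ exponentially.

*Step 3: the actual loop follows the frozen one.* Put $\tilde M:=M(\lambda(t))-M_0$ and $\tilde Z:=Z(\lambda(t))-Z(\lambda_0)$. Both are $o(t^{-\nu})$ by Step 1 and (9). Hence

$$\tilde M\to0,\qquad\tilde Z\to0,\qquad\tilde M\bar\eta\to0,\qquad\tilde Z\bar\eta\to0. \tag{11}$$

Subtracting (10) from (8) gives, for $\tilde\eta:=\eta-\bar\eta$,

$$\dot{\tilde\eta}=M_0\tilde\eta+\big(\tilde M\tilde\eta+\tilde M\bar\eta+V\tilde w\big).$$

Lemma 2, with $\varepsilon=|\tilde M|+|\tilde M\bar\eta|+|V\tilde w|$, yields $\tilde\eta\to0$. Therefore

$$z=\bar z+Z(\lambda(t))\,\tilde\eta+\tilde Z\bar\eta\to0.$$

If $K$ is Hölder continuous at $\lambda_0$, all the limits in (11) are exponential. Then $\varepsilon$, $\tilde\eta$ and $z$ decay exponentially as well. ∎

**Remark 2.** Assumption 7 is used only to construct the gains. For agents with imaginary zeros, [1, Section V] steers $\lambda_i$ around those zeros, and the modified estimate coincides with a solution of (6) after a finite time. Steps 1–3 therefore apply to that controller unchanged, provided its gains are admissible along the modified estimate and $M_i(\lambda_0)$ is stable.

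**Remark 3.** The rate (9) is used only to obtain (11). The proof in [1] needs the same limits with $Xw_0$ in place of $\bar\eta$, where $X$ solves its Sylvester equation. Both signals solve the differential equation in (10), so their difference tends to zero and the two requirements are equivalent. The argument above thus covers every choice of gains for which the argument of [1] is valid.

## V. EXAMPLES

The following examples show that none of the three provisos can be deleted. Each has one agent, whose index we omit from the plant and the compensator. The nominal data are $A=-1$, $B=C=0$, $D=1$, $P=0$, and we take $L=0$. Then $R(s)=\operatorname{diag}(-1-s,\,1)$, so Assumptions 3, 4, 5 and 7 hold.

### A. Connectivity of union digraphs is not enough

Take $S_0=0$, $w_0=1$, $Q=-1$, $u=-\zeta$, and $S_1(0)=\lambda_1(0)=w_1(0)=0$. Let $a_{10}=1$ on the intervals $[m,m+2^{-m}]$, $m=1,2,\dots$, and $a_{10}=0$ elsewhere. The edge $(0,1)$ occurs in every window of length $2$, as the definition printed in [1] requires. But $\int_0^\infty a_{10}=1$, so $w_1\to1-\mathrm e^{-1}$. From $\dot\zeta=-\zeta-w_1$ we obtain $z=-\zeta-1\to-\mathrm e^{-1}\neq0$.

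### B. The uncertainty must be restricted

In the previous example, take instead $a_{10}\equiv1$, $w_1(0)=1$ and $\Delta D=-2$. Then $z=\zeta-1$ and $\dot\zeta=z$. Hence $\dot z=z$, and regulation fails whenever $z(0)\ne0$.

### C. Continuity of the gain is not enough for a ramp

Take no uncertainty, $a_{10}\equiv1$, and

$$S_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad w_0(t)=\begin{bmatrix}t+5\\1\end{bmatrix},\qquad Q=[-1\ \ 0].$$

Here $\nu=1$ and $\lambda_0=0$. Start (5) at the true values, so that $e=z$, and let $\lambda_1(t)=\mathrm e^{-t}(\mathrm j,-\mathrm j)$. Define

$$h(t):=\frac{2\cos t-2}{t+5-\sin t},\qquad K(\lambda):=\big[\,0,\ \ c_2(\lambda)-1-h(t_\lambda),\ \ c_1(\lambda)-2\,\big],$$

where $t_\lambda:=\max\{0,-\log|\lambda|\}$ and $h(\infty):=0$.

This gain is continuous. It is stabilizing at every $\lambda$, because the internal model block has characteristic polynomial $s^2+2s+1+h(t_\lambda)$ and $|h|\le4/5$. The first coordinate $\varphi$ of $\zeta$ satisfies

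$$\ddot\varphi+2\dot\varphi+(1+h(t))\varphi=-(t+5),$$

and substitution shows that $\varphi=\sin t-t-5$ is a solution. Along it,

$$z=\ddot\varphi+\mathrm e^{-2t}\varphi=-\sin t+o(1),$$

which does not converge. The gain error is $O(t^{-1})$, so $o(t^{-\nu})$ in (9) cannot be relaxed to $O(t^{-\nu})$.

## VI. CONCLUSIONS

We have given a short proof of the distributed output regulation theorem of [1], under its assumptions and the three provisos on connectivity, uncertainty and gain convergence. In the frozen loop, the internal model places the regulated output among the entries of $p(d/dt)\bar\eta$, which decays because that loop is stable. The learning transient is a vanishing perturbation, and one scalar inequality disposes of it.

## APPENDIX

*Proof of Lemma 2.* Variation of constants gives

$$|x(t)|\le\rho(t):=c\,\mathrm e^{-\alpha t}|x(0)|+c\int_0^t\mathrm e^{-\alpha(t-s)}|g(s)|\,ds.$$

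Choose $t_0$ such that $c\,\varepsilon\le\alpha/2$ on $[t_0,\infty)$. Almost everywhere on that interval,

$$\dot\rho=-\alpha\rho+c|g|\le-\alpha\rho+c\,\varepsilon\,(1+\rho)\le-\tfrac{\alpha}{2}\rho+c\,\varepsilon.$$

Hence

$$\rho(t)\le\mathrm e^{-\alpha(t-t_0)/2}\rho(t_0)+c\int_{t_0}^t\mathrm e^{-\alpha(t-s)/2}\varepsilon(s)\,ds.$$

The right side tends to $0$, and does so exponentially if $\varepsilon$ does. ∎

*Proof of Lemma 3.* Let $\Phi$ be the transition matrix of $-\mathcal L(t)$. Row $0$ of $\mathcal L$ vanishes, so $\Psi$ is $\Phi$ with row and column $0$ deleted. Choose $\mu>0$ such that $\mu I-\mathcal L(t)$ is entrywise nonnegative for all $t$. All terms of its Peano–Baker series are then nonnegative, and keeping the first two gives, entrywise,

$$\mathrm e^{\mu(t-s)}\Phi(t,s)\ge I+\int_s^t(\mu I-\mathcal L(\tau))\,d\tau\ge0.$$

The rows of $\Phi$ sum to $1$, because those of $\mathcal L$ sum to $0$. Put $\theta:=\mathrm e^{-\mu T}\min\{1,\delta\}\in(0,1)$. Then $\Phi_{ij}(t+T,t)\ge\theta$ whenever $i=j$ or (3) holds.

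Fix $s\ge0$ and let $\mathcal V_m:=\{i:\Phi_{i0}(s+mT,s)\ge\theta^m\}$, so that $\mathcal V_0=\{0\}$. For all $i$ and $j$,

$$\Phi_{i0}(s+(m+1)T,\,s)\ge\Phi_{ij}(s+(m+1)T,\,s+mT)\,\Phi_{j0}(s+mT,\,s).$$

Thus $\mathcal V_{m+1}\supseteq\mathcal V_m$. The inclusion is strict unless $\mathcal V_m$ contains every node, because by Assumption 2 some edge satisfying (3) on that window leaves $\mathcal V_m$. So $\mathcal V_N$ contains every node.

Deleting column $0$ now gives $|\Psi(s+NT,s)|\le1-\theta^N$, while $|\Psi(t,s)|\le1$ for all $t\ge s$. Consequently

$$|\Psi(t,s)|\le(1-\theta^N)^{\lfloor(t-s)/(NT)\rfloor},$$

which is the required exponential bound. ∎
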